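# When Does Gradient Descent with Quantized Finite-Time Coordination Stop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm FTQC-DGD of Bastianello, Rikos and Johansson, $N$ agents alternate local gradient steps with a quantized averaging protocol that ends in finite time. We ask whether the learning process itself ends in finite time when the data stop changing. The answer is governed by a sharp threshold that depends on the number of agents. For strongly convex, $\bar\lambda$-smooth costs, the model always stops moving if and only if the step-size is at most $1/(N\bar\lambda)$. Below this value we give a polynomial bound on the stopping time. Above it, for every $N\ge2$ and every condition number larger than one, the algorithm can simulate any threshold network using quadratic costs. It can then cycle with exponential period, and deciding whether it stops is PSPACE-complete. We also show that a one-line change to the protocol, with no extra communication, raises the threshold to the optimal value $1/\bar\lambda$.

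## I. Introduction

Agents that train a common model without a server must aggregate their updates over links of limited capacity. Finite-time quantized coordination (FTQC) does this by exchanging integers until all agents agree on a grid point close to their average. Alternating FTQC with local gradient steps gives the algorithm FTQC-DGD of [1], see also [2]. Its analysis shows that the iterates approach a neighborhood of the solution whose radius is proportional to the quantization level $\Delta$. The recent accelerated variant [3] has a guarantee of the same kind.

These results do not say what happens inside the neighborhood. The model might come to rest, or it might move forever although no new data arrive. The distinction matters for *zooming* schemes, which refine $\Delta$ once the iterates have stopped changing [4] or change very little [5]. A scheme that waits for two equal consecutive iterates needs to know that they will occur.

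The closest earlier results concern a single agent. Rounded gradient descent on one quadratic cost is a multilevel threshold network with symmetric weights. Energy arguments show that such networks have period at most two, and that they reach a fixed point if the weight matrix is positive semidefinite [6], [7]. Stagnation under deterministic rounding is studied in [8], and hitting times under stochastic rounding in [9]. Cycles are also known in quantized averaging without gradients [10]. In FTQC-DGD, however, each agent rounds its own step *before* the steps are averaged, and this destroys the symmetry used in [6], [7]. We know of no earlier termination criterion for agents with different costs.

Our contributions are as follows.

1. We prove that FTQC-DGD terminates whenever the step-size satisfies $\alpha\le1/(N\bar\lambda)$, with a polynomial bound on the number of iterations when the inequality is strict (Proposition 1).
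2. We prove that this threshold is exact for every condition number larger than one. For $N\geq2$, deciding termination is PSPACE-complete above it (Proposition 3). Cycles of period two have a different threshold, of order $1/\sqrt N$, which we also determine exactly (Proposition 2). For ill-conditioned costs, cycles occur near the critical step-size in dimension linear in $N$ (Proposition 4).
3. We modify the output of FTQC so that termination holds for all $\alpha\le1/\bar\lambda$, whatever the number of agents (Algorithm 1).

*Outline.* Section II states the problem and Section III presents the modified algorithm. Section IV contains the termination analysis, and Section V gives an example that can be checked by hand.

*Notation.* Floors, ceilings and signs act componentwise. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $\mathbf 1$ is the vector of ones, and $\delta_i$ is the $i$-th unit vector.

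## II. Problem Formulation

The agents seek the minimizer $x^*$ of $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^n$, using exact gradients. The costs are fixed. In the online setting of [1], this describes any interval in which no new data arrive.

**Assumption 1 (Network).** The digraph is strongly connected, the agents know a bound on its diameter, and each call to FTQC is run to completion.

**Assumption 2 (Costs).** Each $f_i$ is $\underline\lambda$-strongly convex and $\bar\lambda$-smooth, where $0<\underline\lambda<\bar\lambda$.

**Assumption 3 (Step-size).** We have $0<\alpha\le2/(\underline\lambda+\bar\lambda)$.

Larger step-sizes only worsen the contraction factor in [1]. We write $\underline\beta=\alpha\underline\lambda$ and $\bar\beta=\alpha\bar\lambda$, so that $\underline\beta<1$. Replacing $f_i(x)$ by $f_i(\Delta x)/\Delta^2$ preserves Assumption 2, and we therefore set $\Delta=1$. After one iteration all agents hold the same point of $\mathbb Z^n$, so we start from a common $x_0\in\mathbb Z^n$.

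We recall how FTQC treats one component. Each agent first rounds its input down. Let $a$ be the average of the resulting integers. The agents then maintain integer pairs $(y_i,z_i)$ with $z_i\ge1$ and $\sum_iy_i/\sum_iz_i=a$. A network-wide vote computes

$$\underline m=\min_i\lfloor y_i/z_i\rfloor,\qquad \overline m=\max_i\lceil y_i/z_i\rceil,$$

and the protocol returns $\underline m$ once $\overline m-\underline m\le1$. At that time

$$\underline m=\lfloor a\rfloor,\qquad\overline m=\lceil a\rceil. \tag{1}$$

Indeed, $a$ is a mean, with positive weights, of ratios lying in $[\underline m,\overline m]$. This settles the case $\underline m=\overline m$. In the other case some ratio is below $\overline m$ and some ratio is above $\underline m$, so $\underline m<a<\overline m$.

Hence FTQC-DGD is the deterministic recursion

$$x_{k+1}=x_k+\Big\lfloor\frac{S(x_k)}N\Big\rfloor,\qquad S(x)=\sum_{i=1}^N\lfloor-\alpha\nabla f_i(x)\rfloor. \tag{2}$$

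A run *terminates* if $x_{k+1}=x_k$ for some $k$, after which it is constant. Our goal is to find the step-sizes for which every run terminates, for all admissible costs and in all dimensions.

## III. Algorithm

### A. Challenges

Two features of (2) make termination delicate.

*(i) Rounding before averaging.* The update depends on how $f$ is split among the agents. Terms that cancel in $f$ can therefore steer the iterates.

*(ii) One-sided output.* If $N-1$ agents propose to keep a component and one proposes to lower it by one, then it is lowered. Different agents can thus control different components.

### B. Algorithm

By (1), the vote gives every agent both integers adjacent to $a$, although FTQC uses only the lower one. We propose to use the one nearer to the current model.

> **Algorithm 1** (FTQC-DGD with two-sided output)
>
> **Input:** a common $x_0\in\mathbb Z^n$ and the step-size $\alpha$.
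>
> For $k=0,1,\dots$, each agent $i$:
> 1. computes $x_k-\alpha\nabla f_i(x_k)$;
> 2. runs FTQC on each component and keeps both $\underline m$ and $\overline m$;
> 3. sets that component of $x_{k+1}$ to whichever of $\underline m,\overline m$ is closer to the same component of $x_k$.

The step of Algorithm 1 is $S(x_k)/N$ rounded toward zero. It is an analogue of magnitude truncation, a classical remedy for limit cycles in digital filters [11]. To treat both algorithms together, we set

$$\theta=1/N\ \text{ for FTQC-DGD},\qquad\theta=1\ \text{ for Algorithm 1}.$$

**Lemma 1 (Coordination error).** *Let $s$ be the step of either algorithm at $x\in\mathbb Z^n$, and let*

$$e=s+\alpha\nabla f(x)+(1-\theta/2)\mathbf 1.$$

*Then $\|s+\alpha\nabla f(x)\|_\infty<2$ and $\|e\|_\infty\le3/2$. Moreover, $e_js_j\le(1-\theta/2)|s_j|$ for every $j$, with strict inequality if $s_j<0$.*

*Proof.* Fix $j$ and put $g=-\alpha\partial_jf(x)-s_j$, so that $e_j=1-\theta/2-g$. By the definition of $S$, we have $-\alpha\partial_jf(x)-S_j/N\in[0,1)$.

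For FTQC-DGD, integrality of $S_j$ gives $S_j/N-s_j\in[0,1-1/N]$. Thus $g\in[0,2-\theta)$, that is, $-(1-\theta/2)<e_j\le1-\theta/2$.

For Algorithm 1, the number $S_j/N-s_j$ lies in $(-1,1)$. It is nonnegative if $s_j>0$ and nonpositive if $s_j<0$. Thus $g\in(-1,2)$, with $g\ge0$ if $s_j>0$ and $g<1$ if $s_j<0$. The claims follow from $e_j=1/2-g$. ∎

The first bound is the only property of the coordination error used in the tracking analysis of [1], and its proof applies to arbitrary local inputs. That analysis therefore carries over to Algorithm 1, including time-varying costs and stochastic gradients.

### C. Alternative rounding rules

One might instead replace the floors in (2) by other fixed rounding rules. This does not change the threshold. Using $\lfloor\cdot+1/2\rfloor$ locally amounts to adding a linear term to every cost. Rounding the average up, or to the nearest integer with ties broken upward, gives the step $\lfloor(S+j\mathbf 1)/N\rfloor$ for a fixed integer $j$. This amounts to adding a linear term to one cost. Both changes preserve Assumption 2.

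## IV. Termination Analysis

### A. Small step-sizes

Lemma 1 shows that the error, once centered, opposes the step by less than one grid unit. Both algorithms are therefore descent methods for a tilted cost when the step-size is small enough.

**Proposition 1 (Termination).** *If $\bar\beta\le\theta$, every run terminates. If $\bar\beta<\theta$, the number of nonzero steps is at most*

$$\Big\lceil\frac2{\underline\beta}\ln\Big(1+\frac{\|x_0-x^*\|}{\sqrt n}\Big)\Big\rceil+\frac{4n}{\underline\beta\,(\theta-\bar\beta)}. \tag{3}$$

*Proof.* Let $P(x)=\alpha f(x)+(1-\theta/2)\mathbf 1^\top x$, so that $\nabla P(x)=e-s$. Since $s$ is an integer vector, $\|s\|_1\le\|s\|^2$. Smoothness and Lemma 1 give

$$P(x+s)-P(x)\le\langle e,s\rangle-\|s\|^2+\frac{\bar\beta}2\|s\|^2\le-\frac{\theta-\bar\beta}2\|s\|^2. \tag{4}$$

The last inequality is strict if $s$ has a negative component.

By (4) the run stays in a sublevel set of $P$, which contains finitely many grid points. It is therefore eventually periodic. A nonconstant cycle would contain a step with a negative component, so $P$ would decrease strictly around it. This proves termination.

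Now let $G_k=P(x_k)-\min P$. Using $\bar\beta\le1$ and then strong convexity, we get

$$G_{k+1}-G_k\le\frac{\|e\|^2-\|\nabla P(x_k)\|^2}2\le\frac{9n}8-\underline\beta G_k.$$

Also $G_0\le\|\nabla P(x_0)\|^2/(2\underline\beta)\le(\|x_0-x^*\|+\sqrt n)^2/(2\underline\beta)$. If $k_0$ denotes the first term of (3), it follows that

$$G_{k_0}\le \frac n{2\underline\beta}+\frac{9n}{8\underline\beta}<\frac{2n}{\underline\beta}.$$

By (4), each later nonzero step lowers $G_k$ by at least $(\theta-\bar\beta)/2$. ∎

**Remark 1.** For FTQC-DGD this guarantee is expensive. With $f_i=\frac{\underline\lambda}2\|x\|^2$, the point $-t\mathbf 1$ is fixed for every integer $0\le t<1/\underline\beta$. So when $\alpha\le1/(N\bar\lambda)$, the final error can be as large as $(N\bar\lambda/\underline\lambda-1)\sqrt n$. Algorithm 1 with $\alpha=1/\bar\lambda$ terminates within $2(\bar\lambda/\underline\lambda)\sqrt n$ of $x^*$, by the first bound of Lemma 1.

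### B. Cycles of period two

The simplest way to fail is to alternate between two points.

**Proposition 2 (Period two).** *FTQC-DGD has a cycle of period two for some admissible costs if and only if*

$$\alpha>\frac2{\underline\lambda+\bar\lambda+\sqrt N(\bar\lambda-\underline\lambda)}. \tag{5}$$

*In that case quadratic costs in dimension $n=N$ suffice.*

*Proof.* Put $c=(\bar\beta+\underline\beta)/2\le1$ and $r=(\bar\beta-\underline\beta)/2$. Condition (5) reads $c+r\sqrt N>1$.

Suppose that $x$ and $x+s$ form a cycle, with $s\ne0$. Let $g_i=\alpha\nabla f_i(x+s)-\alpha\nabla f_i(x)$. By Assumption 2, the map $x\mapsto\alpha\nabla f_i(x)-cx$ is $r$-Lipschitz, so $\|g_i-cs\|\le r\|s\|$.

If $s_j\ge1$, then $S_j(x)\ge Ns_j$ and $S_j(x+s)\le-Ns_j+N-1$. The sum $S_j$ drops by more than $N(2s_j-1)$, so one of its integer terms drops by at least $2s_j$. For that agent, $g_{i,j}>2s_j-1\ge s_j$. If $s_j\le-1$, exchanging the two points gives an agent with $g_{i,j}<s_j$. Consequently

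$$Nr^2\|s\|^2\ge\sum_i\|g_i-cs\|^2>(1-c)^2\|s\|^2,$$

which is (5).

Conversely, choose $r'\in(0,r]$ such that $c':=c+r'\sqrt N\in(1,2)$. Let $R_i$ be a symmetric orthogonal $N\times N$ matrix with $R_i\mathbf 1=\sqrt N\delta_i$. Define admissible quadratic costs by

$$-\alpha\nabla f_i(x)=\mathbf 1-\tfrac12\delta_i-(cI+r'R_i)(x-\tfrac12\mathbf 1).$$

At $x=0$, component $i$ of this vector is $(1+c')/2$ and the others are $1+c/2$. Hence $S=N\mathbf 1$. At $x=\mathbf 1$, these components are $(1-c')/2$ and $1-c/2$, so $S=-\mathbf 1$. The run alternates between $0$ and $\mathbf 1$. ∎

In particular, for $N\ge2$ both standard step-sizes, $1/\bar\lambda$ and $2/(\underline\lambda+\bar\lambda)$, admit cycles.

**Remark 2.** For $N=1$, condition (5) is $\alpha>1/\bar\lambda$. Give the corresponding cost to all the agents of a larger network. The same cycle then occurs under every coordination rule that returns the common value when all rounded inputs agree. So the range $\alpha\le1/\bar\lambda$ of Algorithm 1 is optimal among such rules.

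### C. The critical step-size

For large $N$, Propositions 1 and 2 leave a gap between the orders $1/N$ and $1/\sqrt N$. We close it using longer cycles. The main tool is that the agents can add to the gradient an affine force that need not itself be a gradient. From now on $N\ge2$ and

$$\omega=\frac12-\frac1{2N}.$$

**Lemma 2 (Hidden force).** *Let $Q$ be a quadratic function on $\mathbb R^{n'}$ with Hessian eigenvalues in $[q_-,q_+]$, and let $\varphi(\xi)=W\xi+w$ be an affine map of $\mathbb R^{n'}$. Let $\beta,\varepsilon_1,\varepsilon_2>0$ satisfy $4N\varepsilon_1\varepsilon_2\ge\|W\|^2$. Then there are quadratic costs $f_1,\dots,f_N$ on $\mathbb R^{Nn'}$ with the following properties.*

*(a) The eigenvalues of $\alpha\nabla^2f_i$ lie between $\min\{q_--\varepsilon_1,\beta-\varepsilon_2\}$ and $\max\{q_++\varepsilon_1,\beta+\varepsilon_2\}$.*

*(b) If $\xi\in\mathbb Z^{n'}$ and $\|\varphi(\xi)\|_\infty\le1$, then (2) maps $(\xi,\dots,\xi)$ to $(\xi^+,\dots,\xi^+)$, where*

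$$\xi^+=\xi+\big\lfloor\tfrac12\mathbf 1-\nabla Q(\xi)+\omega\varphi(\xi)\big\rfloor. \tag{6}$$

*Proof.* Split the model vector into $N$ blocks, $x=(x^1,\dots,x^N)$, and let $\bar x$ be their mean. Define

$$\alpha f_i(x)=NQ(\bar x)+\frac\beta2\sum_{h=1}^N\|x^h-\bar x\|^2+\frac12\langle\varphi(\bar x),\bar x-x^i\rangle+\mathbf 1^\top\Big(\frac{x^i}2-N\bar x\Big). \tag{7}$$

For a direction $z$, put $A^2=N\|\bar z\|^2$ and $B^2=\sum_h\|z^h-\bar z\|^2$, so that $\|z\|^2=A^2+B^2$. Then

$$\alpha z^\top\nabla^2f_i\,z=N\bar z^\top\nabla^2Q\,\bar z+\beta B^2+\langle W\bar z,\bar z-z^i\rangle.$$

The last term has absolute value at most $\|W\|AB/\sqrt N\le\varepsilon_1A^2+\varepsilon_2B^2$. This proves (a).

At $x=(\xi,\dots,\xi)$ we have $\bar x-x^i=0$, so the derivative of $\varphi$ contributes nothing to the gradient. Let $g$ be the vector inside the floor in (6). Differentiating (7) gives

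$$-\alpha\nabla_{x^h}f_h=g,\qquad-\alpha\nabla_{x^h}f_i=g+\tfrac12(\mathbf 1-\varphi(\xi))\quad(i\ne h).$$

The added vector has entries in $[0,1]$. So in each component of block $h$, every rounded proposal equals that of agent $h$ or exceeds it by one. The floor of their average is therefore the proposal of agent $h$, which proves (b). ∎

The force in (6) has size at most $\omega$, which is $1/(2N)$ short of the rounding threshold. Curvature slightly above $1/N$ can supply the difference. The remaining difficulty is that Assumption 2 may leave room only for a very small $\|W\|$, while $\varphi$ must reach values close to $\pm1$. We overcome this with a discrete Hilbert transform, which has bounded norm but produces a logarithmically large peak at a jump.

A *threshold network* with $m$ units is a map $b\mapsto b^+=\operatorname{sign}(Jb+v)$ on $\{-1,1\}^m$ for which no entry of $Jb+v$ ever vanishes. The matrix $J$ need not be symmetric.

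**Proposition 3 (Universality).** *Let $N\ge2$ and $\alpha>1/(N\bar\lambda)$. Let $\beta$ and $\rho>0$ be the midpoint and the half-length of the interval*

$$\big[\max\{1/N,\underline\beta\},\ \min\{1,\bar\beta\}\big],$$

*and let $d=\lceil\exp(3/(\rho\sqrt N))\rceil$. For every threshold network with $m$ units there are admissible quadratic costs in dimension $n=Ndm$, and an injective map $X:\{-1,1\}^m\to\{0,1\}^n$, such that $d$ iterations of (2) take $X(b)$ to $X(b^+)$. If $b^+=b$, then $X(b)$ is a fixed point.*

*Consequently, for fixed $N,\alpha,\underline\lambda,\bar\lambda$:*

1. *some runs do not terminate, and their period can be $2^{\Omega(n)}$;*
2. *if these parameters are rational, it is PSPACE-complete to decide whether the run terminates, given $x_0$ and admissible quadratic costs with rational coefficients.*

*Proof.* **Step 1: a ring of cells.** Extend each $u\in\mathbb R^d$ to a sequence by $u_{j+d}=-u_j$, and define

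$$(Tu)_j=\sum_{k=1}^{d-1}\frac{u_{j-k}-u_{j+k}}{2k},\qquad H=\sum_{k=1}^{d-1}\frac1k\ge\ln d.$$

The vectors $(e^{\mathrm i\vartheta j})_{j=1}^d$ with $e^{\mathrm i\vartheta d}=-1$ form an orthogonal eigenbasis of $T$, with eigenvalues $-\mathrm i\sum_{k<d}\sin(k\vartheta)/k$. All partial sums of $\sum_k\sin(k\vartheta)/k$ are bounded in absolute value by $\int_0^\pi\frac{\sin t}t\,dt<2$, see [12]. Hence $\|T\|\le2$. Also $\|Tu\|_\infty\le H$ for $u\in\{-1,1\}^d$.

Let $u$ be obtained from a constant sign vector by flipping its first $t$ cells, where $0\le t<d$. The extended sequence is constant on $t+1,\dots,t+d$, and it has the opposite sign on the $d$ positions on either side. For $j=t+l$ with $1\le l\le d$, this gives

$$-u_j(Tu)_j=\sum_{k=l}^{d-1}\frac1k-\sum_{k=d-l+1}^{d-1}\frac1k.$$

The left side is $d$-periodic in $j$. Therefore

$$-u_j(Tu)_j=H\ \text{ at cell }t+1,\qquad-u_j(Tu)_j\le H-1\ \text{ at all other cells}. \tag{8}$$

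**Step 2: the costs.** Scale $J$ and $v$ by a positive factor so that $\|J\|\le1$ and $\|Jb+v\|_\infty\le1$ for all $b$. Give each unit $g$ a ring $u^g\in\mathbb R^d$. Write $u=(u^1,\dots,u^m)=2\xi-\mathbf 1$, and let $u_d=(u_d^1,\dots,u_d^m)$ collect the last cells. Since $1/N<\beta<1$, we may set

$$\psi=\frac{1-\beta}{2\omega}\in(0,1),\qquad\eta=\min\Big\{1-\psi,\frac\psi{2H}\Big\}>0.$$

Take $Q(\xi)=\frac\beta2\|\xi-\frac12\mathbf 1\|^2$ and

$$\varphi_1^g=\frac\psi H(Tu^g)_1+\eta(Ju_d+v)_g,\qquad\varphi_j^g=\frac{\psi+\eta}H(Tu^g)_j\quad(2\le j\le d).$$

As a function of $\xi$, the linear part of $\varphi$ satisfies

$$\|W\|\le2(2/H+\eta)\le5/H\le2\rho\sqrt N.$$

Lemma 2 with $\varepsilon_1=\varepsilon_2=\rho$ gives eigenvalues in $[\beta-\rho,\beta+\rho]\subseteq[\underline\beta,\bar\beta]$, so the costs are admissible.

For binary $\xi$ we have $\|\varphi\|_\infty\le\psi+\eta\le1$, so (6) applies. A cell with sign $u$ and force $\varphi$ takes the step $\lfloor(1-\beta u)/2+\omega\varphi\rfloor$. It follows that

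$$\text{the cell flips if }-u\varphi>\psi,\quad\text{and is unchanged if }-u\varphi<\psi. \tag{9}$$

**Step 3: the simulation.** Let $X(b)=(\xi,\dots,\xi)$ be the state in which ring $g$ is constant with sign $b_g$. We claim that after $t\le d$ iterations, the rings with $b_g^+=b_g$ are unchanged and the others have exactly their first $t$ cells flipped.

Assume this for some $t<d$. No last cell has flipped, so $u_d=b$. In each ring, call the first unflipped cell the *front*. By (8) there are three cases.

- At a cell other than the front, $-u\varphi\le\psi(1-1/H)+\eta<\psi$.
- At a front in position $j\ge2$, we have $-u\varphi=\psi+\eta>\psi$.
- At a front in position $1$, we have $-u\varphi=\psi-\eta b_g(Jb+v)_g$. This is above $\psi$ if $b_g^+\ne b_g$, and below $\psi$ otherwise.

By (9) the claim holds for $t+1$. Thus $d$ iterations take $X(b)$ to $X(b^+)$, and nothing moves if $b^+=b$. In particular, the run terminates if and only if the network reaches a fixed point.

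**Step 4: the consequences.** PSPACE-hardness of predicting threshold networks is well known, see [13], and we recall the argument in the form needed here.

Let $C$ be a Boolean circuit with equally many inputs and outputs. Insert copy gates so that it has $L$ layers, each reading only the previous one, and identify the outputs with the inputs. Since AND, OR, NOT and copy gates are threshold units, the result is a threshold network. Initialize its inputs with $z$ and its inner layers with the values that they compute from $z$. At time $t$ the input layer then holds $C^{\lceil t/L\rceil}(z)$. So the network reaches a fixed point exactly when the orbit of $z$ under $C$ does.

Incrementing a $q$-bit counter takes three layers and $O(q)$ units, since each carry is a single AND. This gives a period of at least $2^q$ with $n=O(q)$, and proves the first claim.

For the second, let $C$ perform one step of a polynomial-space machine. Let it fix accepting configurations and toggle an extra bit in all others. The run then terminates if and only if the machine accepts. Since $d$ is a constant, the costs (7) can be written down in polynomial time.

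Finally, the exact gradient step contracts by $1-\underline\beta$, so Lemma 1 gives $\|x_k-x^*\|\le\|x_0-x^*\|+2\sqrt n/\underline\beta$ for any admissible instance. The iterates thus have polynomially many bits. Simulating the run with a step counter decides termination in polynomial space. ∎

Propositions 1 and 3, together with Remark 2 for $N=1$, show that *FTQC-DGD terminates on all admissible problems if and only if $\alpha\le1/(N\bar\lambda)$.*

**Remark 3.** The terms involving $\varphi$ cancel when (7) is averaged over the agents. In Proposition 3 the global cost $f$ therefore has Hessian $(\beta/\alpha)I$ and does not depend on $J$ or $v$. The whole computation is encoded in how $f$ is split among the agents.

**Remark 4.** The cycles do not rely on ties. Subtracting a small positive multiple of $\mathbf 1^\top x$ from each cost leaves all local floors on the finite orbit unchanged and makes their arguments nonintegral. All sufficiently close quadratic costs then produce the same run.

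### D. Cycles in low dimension

For $\alpha=2/(N\bar\lambda)$ and a fixed condition number, the ring length $d$ is exponential in $\sqrt N$. Ill-conditioned costs allow much smaller examples. We have not optimized the constants.

**Proposition 4 (Linear dimension).** *Let $N\ge2$ and let $p\ge3$ be an integer. If*

$$\bar\beta\ge\frac{p+1}{(p-1)N},\qquad\underline\beta\le\frac1{2^{12}N^2p^3},$$

*then some run of FTQC-DGD on admissible quadratic costs in dimension $n=3pN$ does not terminate.*

*Proof.* Set

$$\varepsilon=\frac1{16Np},\quad M=128Np^3,\quad\nu=1-\frac1{2M},\quad\beta=\frac p{p-1}\Big(\frac1N+2\varepsilon\nu\Big).$$

Index $\xi\in\mathbb R^{3p}$ by $j\in\{1,2,3\}$ and $l\in\{0,\dots,p-1\}$. Let $\Pi$ subtract the mean within each group $j$. Put $o_{j,l}=l/p$, $u_j=\frac1M\sum_l\xi_{j,l}$ and $u_0=-u_3$. Define

$$Q(\xi)=\frac\beta2\|\Pi(\xi-o)\|^2+\frac{\varepsilon M}2\sum_{j=1}^3u_j^2,\qquad\varphi_{j,l}=u_{j-1}.$$

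The Hessian of $Q$ has eigenvalues $\beta$ and $1/(16NM)$, and $\|W\|=p/M$. Lemma 2 applies with $\varepsilon_1=1/(32NM)$ and $\varepsilon_2=\varepsilon$. It gives eigenvalues between $1/(32NM)\ge\underline\beta$ and

$$\beta+\varepsilon\le\frac p{(p-1)N}+4\varepsilon\le\bar\beta.$$

So the costs are admissible.

We encode three integer counters $t_j\in[-M,M]$ by $\xi_{j,l}=\lfloor(t_j+l)/p\rfloor$. Then $u_j=t_j/M$ and $\|\varphi\|_\infty\le1$. Let $r=(t_j+l)\bmod p$. Raising $t_j$ by one raises only the coordinate with $r=p-1$, and lowering it by one lowers only the coordinate with $r=0$.

Entry $(j,l)$ of $\Pi(\xi-o)$ is $(p-1-2r)/(2p)$. The argument of the floor in (6) can therefore be written in either of the forms

$$1+\varepsilon(\nu-u_j)-\omega(1-u_{j-1})-\frac{\beta(p-1-r)}p\;=\;-\varepsilon(\nu+u_j)+\omega(1+u_{j-1})+\frac{\beta r}p.$$

It lies in $(-2\varepsilon,1+2\varepsilon)$, so the step is $-1$, $0$ or $1$. Note that $\beta/p>2\varepsilon$ and $2\varepsilon/\omega\le1/12$. By the left form, a coordinate can rise only if $r=p-1$, $t_j<M$ and $u_{j-1}\ge11/12$. It does rise if $r=p-1$, $t_j<M$ and $u_{j-1}=1$. The right form gives the mirror statements for falling, with $r=0$.

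Hence encoded states are mapped to encoded states. For each sign $\varsigma$, counter $j$ moves in direction $\varsigma$ only if $\varsigma u_{j-1}\ge11/12$. It does so whenever $u_{j-1}=\varsigma$ and $u_j\ne\varsigma$.

Start with $u_1\le-11/12$ and $u_2=u_3=-1$. Counter 1 rises at every iteration until $u_1=1$. Counter 2 can rise only during the last $M/12$ of these iterations, so $u_2\le-11/12$ throughout and $u_3$ stays at $-1$. At the end, the triple $(u_2,u_3,-u_1)$ satisfies the starting condition and obeys the same rules. The argument repeats forever. ∎

## V. Numerical Example

We give a small instance in exact arithmetic. Let $N=n=2$, $\alpha=1$ and $f_i(x)=\frac12x^\top(I-B_i)x-c_i^\top x$, with

$$B_1=\frac1{20}\begin{pmatrix}1&-2\\-2&4\end{pmatrix},\quad c_1=\begin{pmatrix}1.025\\1.5\end{pmatrix},\quad B_2=\frac1{20}\begin{pmatrix}4&2\\2&1\end{pmatrix},\quad c_2=\begin{pmatrix}1.5\\0.925\end{pmatrix}.$$

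Here $\underline\lambda=3/4$ and $\bar\lambda=1$, so the problem is well conditioned and $\alpha=1/\bar\lambda$. The minimizer is $x^*\approx(1.44,1.39)$. Table I lists the local updates $B_ix+c_i$ and the next iterate of each algorithm.

**Table I.** One iteration from each corner of the unit square.

| $x_k$ | Agent 1 | Agent 2 | FTQC-DGD | Algorithm 1 |
|---|---|---|---|---|
| $(0,0)$ | $(1.025,\,1.5)$ | $(1.5,\,0.925)$ | $(1,0)$ | $(1,0)$ |
| $(1,0)$ | $(1.075,\,1.4)$ | $(1.7,\,1.025)$ | $(1,1)$ | $(1,1)$ |
| $(1,1)$ | $(0.975,\,1.6)$ | $(1.8,\,1.075)$ | $(0,1)$ | $(1,1)$ |
| $(0,1)$ | $(0.925,\,1.7)$ | $(1.6,\,0.975)$ | $(0,0)$ | $(0,1)$ |

From the origin, FTQC-DGD circles the square forever. A zooming rule that waits for $x_{k+1}=x_k$ would never refine the grid. Algorithm 1 stops after two steps at $(1,1)$, the grid point nearest to $x^*$.

## VI. Conclusions and Future Directions

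FTQC-DGD is guaranteed to come to rest exactly when $\alpha\le1/(N\bar\lambda)$. Beyond this value, two or more agents with quadratic costs can carry out arbitrary space-bounded computations. Using both results of the termination vote removes the factor $N$ without extra messages.

Two questions remain open. We have no polynomial bound on the stopping time at the critical step-size itself. We also do not know the smallest dimension in which cycles occur near that step-size when the condition number is bounded.
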